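# Nested extrapolation for coordinate projected gradient descent: faster rates under the Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chorobura, Lupu and Necoara showed that their cyclic coordinate projected gradient method has rate $O(k^{-q/(2-q)})$ in function values when the Kurdyka–Łojasiewicz exponent is $q\in(1,2)$. We add a recursive extrapolation step which costs, on average, at most two function values and one projection per cycle. Under their assumptions all their rates are preserved. If the feasible set is polyhedral and the Hessian is Lipschitz, the exponent rises to $2q/(3-2q)$, up to logarithmic factors. This is the exponent of the cubic Newton method, obtained without evaluating or estimating a Hessian, and without convexity or strict complementarity. At a broad class of local minimizers it rises further, to $2q/(4-3q)$. The results apply to orthogonal nonnegative matrix factorization. On an explicit instance, the original method needs $\Omega(\varepsilon^{-1/2})$ cycles to reach accuracy $\varepsilon$, while the new one needs polylogarithmically many.

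## I. INTRODUCTION

We consider the nonconvex composite problem
$$F^*=\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x)+\phi(x).\tag{1}$$
Here $\nabla f$ is Lipschitz along each block of variables, $\psi$ is twice continuously differentiable, and $\phi$ is the indicator of a product $Q$ of closed convex sets. The motivating example is orthogonal nonnegative matrix factorization (ONMF). We ask whether the sublinear rate of cyclic coordinate gradient methods near a degenerate stationary point can be improved while keeping their cheap steps.

*Previous work.* Chorobura, Lupu and Necoara [1] introduced the method CPGD for (1). Under the Kurdyka–Łojasiewicz (KL) property with exponent $q$, they proved the rate $O(k^{-q/(2-q)})$ for $1<q<2$, a linear rate for $q=2$ and a superlinear rate for $q>2$. These are the standard orders of KL theory [2], [3]. They recur for inertial block methods [4] and for the recent coordinate minimization method [5]. Lower bounds for functions that only have a Lipschitz gradient are given in [6]. Extrapolation is widely used to speed up block methods in practice [7], but we know no proof that it improves their KL rate.

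With a Lipschitz Hessian, unconstrained full-gradient methods find $\varepsilon$-stationary points in $\tilde O(\varepsilon^{-7/4})$ steps, with dimension-free constants [8], [9]. This corresponds to the exponent $4q/(7-4q)$. Cubic regularization reaches $2q/(3-2q)$, and higher-order models do better on smoother problems [10], [11]. These methods build a Taylor model, possibly by finite differences [12], and for (1) they must solve a constrained nonconvex subproblem at each step.

The closest work in spirit is that of Davis, Drusvyatskiy and Jiang [13], see also [14]. They interlace gradient steps with Polyak steps and obtain local complexity $O(\log^2(1/\varepsilon))$. Their setting is unconstrained, with fourth-order growth and constant Hessian rank on the solution set.

*Contributions.*

(i) We propose E-CPGD, which keeps the cycles and stepsizes of [1] and tests extrapolations between earlier iterates. It needs neither $q$, nor the optimal value, nor any new smoothness constant.

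(ii) We prove that it retains the rates of [1] in general and improves them for every $q\in(1,2)$ on smooth problems with polyhedral constraints:

| Setting | Sublinear exponent | Polylogarithmic complexity | Linear rate |
|---|---|---|---|
| [1] | $q/(2-q)$ | | $q=2$ |
| Lipschitz Hessian | $2q/(3-2q)$ | $q=3/2$ | $q>3/2$ |
| Minimizers as in Assumption 3(b) | $2q/(4-3q)$ | $q=4/3$ | $q>4/3$ |

The last column also holds for unmodified CPGD.

(iii) We apply the result to ONMF and show by an example that the rate of [1] is exact for CPGD there. A change of algorithm is therefore necessary.

Our trial points are pattern moves in the tradition of Hooke and Jeeves [15] and Gelfand and Tsetlin [16]. A recursion over curvature scales appears in [17] for strongly convex problems. Case (b) uses the Morse ravine of [13].

All our bounds are asymptotic. The new sublinear rates carry a power of $\log k$ which depends on the degeneracy of the limit point and can be very large. In the setting of [13], their logarithmic power is better than ours.

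*Content.* Section II fixes the assumptions. Section III contains the algorithm and the main theorem, and Section IV treats ONMF. The lemmas are proved in the appendix.

## II. PRELIMINARIES

Let $[U_1,\dots,U_N]$ be a permutation matrix, $x^{(i)}=U_i^Tx$ and $h=f+\psi$.

**Assumption 1.**

A.1: $f$ is differentiable and $\|U_i^T(\nabla f(x+U_id)-\nabla f(x))\|\le L_i(x^{\ne i})\|d\|$ for all $x,d,i$.

A.2: $\psi\in C^2$ and $U_i^T\nabla^2\psi(x)U_i\preceq H_{\psi_i}\|x\|^pI$ for some integer $p\ge1$ and constants $H_{\psi_i}\ge0$.

A.3: $Q=\prod_{i=1}^NQ_i$, with each $Q_i$ nonempty, closed and convex.

A.4: $F^*>-\infty$.

These conditions follow from Assumption 1 of [1]. For $x\in Q$ put $S_F(x)=\operatorname{dist}(0,\nabla h(x)+N_Q(x))$, where $N_Q$ is the normal cone.

**Definition 1.** Let $F$ equal $F_*$ on a compact set $\Omega$. It has the KL property on $\Omega$ with exponent $q$ if, for some $\sigma_q>0$,
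$$F(x)-F_*\le\sigma_qS_F(x)^q$$
whenever $x$ is close enough to $\Omega$ and $F(x)-F_*$ is positive and small enough.

Fix $\eta>0$. A *cycle* of CPGD [1] starts at $x\in Q$ and treats $i=1,\dots,N$ in turn. At the current $x$ it chooses $H_{f,i}\ge(L_i(x^{\ne i})+\eta)/2$ and finds $\alpha\ge0$ and $H$ from
$$H=2^{p-1}H_{\psi_i}(\|x\|^p+\alpha^p)+H_{f,i},\qquad H\alpha=\|U_i^T\nabla h(x)\|.$$
It then sets
$$x^{(i)}\leftarrow\operatorname{proj}_{Q_i}\big(x^{(i)}-H^{-1}U_i^T\nabla h(x)\big).$$
If a cycle leads from $x$ to $y$, its *length* is $s(y)=\|y-x\|$.

The letters $c,C$ denote positive constants whose values may change. They may depend on the problem and on the generated sequence, but not on iteration counters. We write $P_E$ for the orthogonal projector onto a subspace $E$.

## III. EXTRAPOLATED COORDINATE PROJECTED GRADIENT ALGORITHM

The method works in stages $j=2,3,\dots$, with
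$$\epsilon_j=2^{-j},\qquad\beta_j=2^{j/(j+1)}.$$
It is built on a recursive procedure that returns a new current point and a *marked point*. The marked point is the output of the shortest cycle performed during the call.

**Procedure** $\mathrm{EXT}(a,x)$, of depth $a$, with parameters $j$ and $T$.

If $a=0$, perform $T$ consecutive cycles from $x$. Return the last output and the output of a shortest cycle.

If $a\ge1$, do the following for $t=1,\dots,T$:

1. Set $(x,y_t)\leftarrow\mathrm{EXT}(a-1,x)$.
2. For each $i<t$, form $z=\operatorname{proj}_Q\big(y_t+2(y_t-y_i)\big)$. Set $x\leftarrow z$ if $F(z)<F(x)$ and
$$F(z)\le F(y_t)-\beta_j\big(F(y_i)-F(y_t)\big).\tag{2}$$

Then return $x$ and a point $y_t$ with the least $s(y_t)$.

**Algorithm E-CPGD.** Start from $x=x_0\in Q$. In stage $j$, set $n_\ell=0$ for all $\ell\ge1$ and repeat:

1. Choose $\ell\ge1$ minimizing $2^\ell(n_\ell+1)j^{\ell(\ell+1)}$.
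2. Update $x$ by the *outer call* $\mathrm{EXT}(\ell,x)$ with $T=j^\ell$, and increase $n_\ell$ by one.

As soon as a cycle has length at most $\epsilon_j$, abandon all running calls and start stage $j+1$ from the output of that cycle.

The choice of $\ell$ shares the work among all depths, so the right depth need not be known.

Let $x_k$ be the output of the $k$th cycle, **counting all cycles at all depths**, and let $x_{k_j}$ be the starting point of stage $j$. The index $k$ measures the total number of evaluations. Indeed, after $k'$ cycles of an outer call, at most $k'/T^{a+1}$ calls of depth $a$ have been completed, and each triggers at most $T-1$ trials. Summing over $a\ge0$ gives at most $k'$ trials. Each call of depth zero needs two further function values. Hence $k$ cycles come with at most $k$ extra projections and $2k$ function values. An outer call stores $O(\ell T)$ points.

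As in [1], we also require the following.

**Assumption 2.**

A.5: The sequence $(x_k)$ and the chosen numbers $H_{f,i}$ are bounded.

A.6: $\nabla f$ is Lipschitz on bounded sets.

Assumptions 1 and 2 are in force for the rest of this section. The first lemma is essentially Lemmas 1 and 2 of [1]. Nothing else about a cycle is used later, so our results extend to any feasible iteration with these two properties.

**Lemma 1.** *Every cycle of the algorithm, from $x$ to $y$, satisfies*
$$F(y)\le F(x)-\tfrac\eta2s(y)^2,\qquad S_F(y)\le Cs(y).\tag{3}$$

The value at the current point never increases. Thus $F(x_k)$ decreases to a limit $F_*$, the lengths $s(x_k)$ tend to zero, and every stage ends. The cluster set $\Omega$ of $(x_k)$ is compact, $F=F_*$ on it, and $\operatorname{dist}(x_k,\Omega)\to0$. The KL property on $\Omega$ therefore gives
$$\Delta_k:=F(x_k)-F_*\le\sigma_qS_F(x_k)^q\quad\text{for all large }k.\tag{4}$$
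We use the KL property only through (4).

The factor $\beta_j$ is close enough to $2$ that repeated extrapolation loses only a constant factor in the ratio of decrease to distance.

**Lemma 2.** *Let $j$ be large. Consider a completed call in stage $j$, or the whole stage without its last cycle. Suppose that all its cycles have length at least $s$, where $s\ge\epsilon_j$. Then*
$$\|y-y'\|\le\frac8{\eta s}\big(F(y')-F(y)\big)\tag{5}$$
*when $y'$ is its starting point and $y$ is any of its current points. For a call, (5) also holds for $y'=y_i$ and $y=y_t$ with $i<t$.*

**Lemma 3.** *If (4) holds, then $\Delta_{k_j}=O(\epsilon_j^q)$. Moreover, if $\Delta_{k_j}=O(\epsilon_j^{q'})$ for some $q'\in(1,2]$, then $x_k$ converges to a stationary point $x_*$, and all current points of stage $j$ lie within $O(\epsilon_j^{q'-1})$ of $x_*$.*

Now suppose that (4) holds with $q\in(1,2)$, and consider the face
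$$Q_*=\{x\in Q:\langle\nabla h(x_*),x-x_*\rangle=0\}.$$

**Assumption 3.** The set $Q$ is given by finitely many affine inequalities $\pi_r(x)\ge0$, and one of the following holds.

(a) Near $x_*$, $\nabla^2h$ exists and is Hölder continuous with exponent $\nu\in(0,1]$. In this case put $m=2+\nu$ and $\gamma=\frac{2+\nu}{1+\nu}-q$.

(b) Near $x_*$, $h$ is $C^4$, and $x_*$ is a local minimizer of $h$ on the affine hull of $Q_*$. In this case put $m=4$ and $\gamma=2-\frac{3q}2$.

Call an inequality *weak* if $\pi_r(x_*)=0$ but $\pi_r$ does not vanish identically on $Q_*$. Let $w$ be the number of weak inequalities, so that $w=0$ means strict complementarity. The minimality condition in (b) holds at every local minimizer of $F$ with $w=0$. It also holds, for any $w$, when $x_*$ is an unconstrained local minimizer of $h$, as in a least squares problem with zero residual.

For $y\in Q$, let $E(y)$ be the subspace parallel to the smallest face containing $y$. Let $\mathcal E$ be the finite family of subspaces parallel to the faces of $Q_*$ that contain $x_*$. Define
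$$A_E=P_E\nabla^2h(x_*)|_E,\qquad\kappa=\sum_{E\in\mathcal E}\dim\ker A_E,\qquad\ell_*=\max\{\kappa+1,\,w+4\}.$$
When $w=0$, the number $\kappa$ is the corank of the reduced Hessian.

The second part of the next lemma bounds the error of an extrapolation. Large eigenvalues contribute only through the cycle lengths at the two base points.

**Lemma 4.** *Let (4) hold with $q\in(1,2)$, and let Assumption 3 hold.*

*(i) For large $k$, we have $x_k\in Q_*$, $E(x_k)\in\mathcal E$ and*
$$\Delta_k\le C\big(s(x_k)^2+\|x_k-x_*\|^m\big).\tag{6}$$

*(ii) Let $j$ be large, and let a completed outer call of stage $j$ decrease $F$ by $\bar\delta$. Put $R=8\bar\delta/(\eta\epsilon_j)$. Put $\rho=R^\nu$ in case (a) and $\rho=\epsilon_j^{q-1}R$ in case (b). There are numbers $\mu_0\ge\mu_1\ge\cdots$, with $\mu_a=\rho$ for $a>\kappa$, such that*
$$h(3y-2y')-3h(y)+2h(y')\le C_1\left(\frac{s(y)^2+s(y')^2}{\mu_{a-1}}+\mu_a\|y-y'\|^2\right)\tag{7}$$
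*for all $a\ge1$ and all cycle outputs $y,y'$ of the call with $E(y)=E(y')$. The constants $C_1$ and $\mu_0>0$ depend neither on $j$ nor on the call.*

The key step is to show that each level of the recursion removes one of the curvature scales $\mu_a$. Constraints are handled by a pigeonhole argument on the slacks, so the active set does not have to settle. This yields the following decrease.

**Lemma 5.** *Under the hypotheses of Lemma 4, for large $j$, every completed outer call of depth $\ell_*$ in stage $j$ decreases $F$ by at least $c\,j^{-1}\epsilon_j^{q+\gamma}$.*

We can now state the main result.

**Theorem 1.** *Let $(x_k)$ be generated by E-CPGD under Assumptions 1 and 2. Suppose that $F$ has the KL property on $\Omega$ with exponent $q>1$, or just that (4) holds with $q>1$. Then $x_k$ converges to a stationary point $x_*$, and:*

*(i) $\Delta_k=O(k^{-q/(2-q)})$ if $q<2$. The rate is linear if $q=2$ and superlinear if $q>2$.*

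*Suppose in addition that $q<2$ and that Assumption 3 holds. Put $b=\ell_*^2+\ell_*+1$.*

*(ii) If $\gamma>0$, then*
$$\Delta_k=O\left(\Big(\frac{\log^bk}k\Big)^{q/\gamma}\right),\qquad\|x_k-x_*\|=O\left(\Big(\frac{\log^bk}k\Big)^{(q-1)/\gamma}\right).$$

*(iii) If $\gamma=0$, then $\Delta_k=O\big(\exp(-ck^{1/(b+1)})\big)$.*

*(iv) If $\gamma<0$, then $\Delta_k=O(e^{-ck})$. This also holds for unmodified CPGD under the same hypotheses.*

We always have $\gamma<2-q$, so (ii)–(iv) strictly improve on (i). The exponent $q/\gamma$ equals $2q/(3-2q)$ in case (a) with $\nu=1$, and $2q/(4-3q)$ in case (b).

*Proof.* Convergence follows from Lemma 3 with $q'=\min\{q,2\}$.

We first convert stage lengths into rates. Suppose that for some $b',\gamma'\ge0$,
$$k_{j+1}-k_j\le Cj^{b'}2^{\gamma'j}.\tag{8}$$
Let $k_j\le k<k_{j+1}$, so that $\Delta_k\le C\epsilon_j^q$. If $\gamma'>0$, summing (8) gives $k\le Cj^{b'}2^{\gamma'j}$. Either $2^{\gamma'j}\ge k$ or $j\le C\log k$, and in both cases
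$$\epsilon_j\le C(\log^{b'}k/k)^{1/\gamma'}.$$
If $\gamma'=0$, then $k\le Cj^{b'+1}$, so $\epsilon_j\le\exp(-ck^{1/(b'+1)})$.

(i) Every cycle of stage $j$ except the last decreases $F$ by at least $\eta\epsilon_j^2/2$. Hence
$$k_{j+1}-k_j\le1+\frac{2\Delta_{k_j}}{\eta\epsilon_j^2}.\tag{9}$$
For $q\le2$, this gives (8) with $b'=0$ and $\gamma'=2-q$. For $q>2$, (3) and (4) give $\Delta_{k+1}\le C\Delta_k^{q/2}$.

(ii), (iii) By Lemmas 3 and 5, stage $j$ completes $M\le Cj2^{\gamma j}$ outer calls of depth $\ell_*$. Whenever a depth $\ell$ is selected in this stage,
$$2^\ell(n_\ell+1)j^{\ell(\ell+1)}\le B:=2^{\ell_*}(M+1)j^{\ell_*(\ell_*+1)}.$$
An outer call of depth $\ell$ has at most $j^{\ell(\ell+1)}$ cycles. So all outer calls of that depth, including an abandoned one, use at most $2^{-\ell}B$ cycles. The stage therefore has at most $B$ cycles, which gives (8) with $b'=b$ and $\gamma'=\gamma$. The bound on $\|x_k-x_*\|$ follows from Lemma 3.

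(iv) In both cases, $\gamma<0$ means $m(q-1)>q$. Suppose that $\Delta_{k_j}=O(\epsilon_j^{q'})$ with $q\le q'\le2$. Lemma 3, (6) and $s(x_{k_j})\le2\epsilon_j$ give the same bound with $q'$ replaced by $\min\{2,m(q'-1)\}$. Since
$$m(q'-1)-q'\ge m(q-1)-q>0,$$
finitely many repetitions lead from $q'=q$ to $q'=2$. By (9) the stage lengths are then bounded, and the rate is linear. This argument uses only Lemmas 1–3 and 4(i), whose proofs remain valid if no trial point is ever adopted. It therefore covers CPGD. ∎

## IV. ORTHOGONAL NONNEGATIVE MATRIX FACTORIZATION

The application studied in [1] is
$$\min_{W\ge0,\,V\ge0}\ \tfrac12\|X-WV\|_F^2+\tfrac\lambda2\|I-VV^T\|_F^2,\tag{10}$$
with $\lambda>0$, blocks $W$ and $V$, and $f,\psi$ equal to the two terms. By the computations in [1, Section IV], Assumption 1 holds with
$$L_1=\|VV^T\|_F,\quad L_2=\|W^TW\|_F,\quad p=2,\quad H_{\psi_1}=0,\quad H_{\psi_2}=6\lambda.$$

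Assumption 2 holds, for example, when $H_{f,i}=(L_i+\eta)/2$ and $F(x_k)<\lambda/2$ for some $k$. Indeed, all later iterates then satisfy $\|I-VV^T\|_F\le\theta$ for a fixed $\theta<1$. So $V$ is bounded and $VV^T\succeq(1-\theta)I$. Since $WV$ is bounded, so is $W$.

The objective is semialgebraic. Hence it has the KL property with some $q>1$ on any compact set on which it is constant and finite [18, Theorem 3.1], [3, Lemma 6]. Since $h$ is a polynomial and $Q$ is an orthant, Assumption 3(a) always holds with $\nu=1$. For ONMF, the second row of the table in Section I thus needs **no hypothesis beyond those of [1]**. The third row applies at local minimizers with strict complementarity and at exact factorizations, where $F_*=0$.

The next example separates the two methods.

**Proposition 1.** *Take $X=(0,0,0,1)$ and the points*
$$W=(0,0,1),\qquad V=\begin{pmatrix}u&0&v&0\\0&u&v&0\\0&0&0&1\end{pmatrix},\qquad u,v\ge0.\tag{11}$$
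*Start from $u=1$, $v=1/3$, and use any bounded admissible choice of the $H_{f,i}$. Then $F(x_k)\to0$ for both methods. CPGD satisfies $F(x_k)\ge ck^{-2}$ for large $k$, whereas E-CPGD satisfies $F(x_k)=O(\exp(-ck^{1/(b+1)}))$.*

*Proof.* Put $e=u^2+v^2-1$. At the points (11) we have $WV=X$, $\nabla f=0$ and $F=\lambda(e^2+v^4)$. The rows of $\nabla_V\psi$ are
$$2\lambda(eu,\ v^2u,\ ev+v^3,\ 0),\qquad2\lambda(v^2u,\ eu,\ ev+v^3,\ 0),\qquad0.$$
Cycles and trial steps therefore preserve the form (11).

Since $F(x_0)<\lambda/16$, all iterates satisfy $|e|\le1/4$, $v^2\le1/4$ and $u^2\ge1/2$. In particular they are bounded. From $S_F\ge2\lambda|e|u$ and $S_F\ge2\lambda v|e+v^2|$ we get $|e|+v^3\le CS_F$, and so $F\le CS_F^{4/3}$. Thus $F_*=0$ and (4) holds with $q=4/3$. As $h\ge0$ everywhere, Assumption 3(b) holds with $\gamma=0$. Theorem 1(iii) gives the claim for E-CPGD.

For CPGD, the update is
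$$u_{k+1}=u_k(1-\tau_ke_k),\qquad v_{k+1}=v_k\big(1-\tau_k(e_k+v_k^2)\big),$$
where $\tau_k=2\lambda/H\in[\tau,1/6]$ for some $\tau>0$. Hence $v_k>0$ and $v_{k+1}/v_k\to1$. Substitution gives
$$e_{k+1}=(1-2\tau_k+o(1))e_k+O(v_k^4).$$
The ratios $\xi_k=|e_k|/v_k^2$ thus satisfy $\xi_{k+1}\le(1-\tau)\xi_k+C$ for large $k$, so they are bounded. It follows that $v_{k+1}\ge v_k(1-Cv_k^2)$, and hence $v_{k+1}^{-2}\le v_k^{-2}+C$ for large $k$. Therefore $F(x_k)\ge\lambda v_k^4\ge ck^{-2}$. ∎

## V. CONCLUSIONS

Nested extrapolation gives cyclic coordinate projected gradient descent the KL exponent of a second-order method on smooth problems with polyhedral constraints. At the minimizers covered by Assumption 3(b), it gives a larger exponent still. The parameters of the recursion were chosen to keep the proof short, and we make no claim about practical speed. We leave open how far the logarithmic factor can be reduced and whether the result extends to curved constraint sets.

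## APPENDIX

*Proof of Lemma 1.* Consider a block step $d$ from a point $x$, with $g=U_i^T\nabla h(x)$. The properties of the projection give $\|d\|\le\|g\|/H=\alpha$ and $\langle g,d\rangle\le-H\|d\|^2$. Along this step, the block Hessian of $\psi$ is bounded above by $H_{\psi_i}(\|x\|+\alpha)^p\le H-H_{f,i}$. Hence
$$h(x+U_id)-h(x)\le\Big(-H+\frac{L_i}2+\frac{H-H_{f,i}}2\Big)\|d\|^2\le-\frac\eta2\|d\|^2.$$
Summing over the blocks proves the first inequality.

The cycle lengths are therefore bounded. By A.5, all intermediate points lie in a fixed ball, on which $\nabla h$ is Lipschitz. The numbers $H$ are bounded too, since $\alpha\le2\|g\|/\eta$. Write $g_i,H_i,d_i$ for the data of block $i$. Then $-g_i-H_id_i\in N_{Q_i}(y^{(i)})$, so
$$S_F(y)^2\le\sum_i\|U_i^T\nabla h(y)-g_i-H_id_i\|^2\le Cs(y)^2.\qquad∎$$

*Proof of Lemma 2.* Define the parent of a cycle output to be the starting point of that cycle. Define the parent of an adopted trial point to be the point $y_t$ used in (2).

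By induction on the depth, every current point of a call descends from its input, and the returned current point equals or descends from the marked point. The input of subcall $i+1$ is either the output of subcall $i$ or a child of $y_i$. Hence $y_t$ descends from $y_i$ whenever $i<t$.

Put
$$\omega(G)=s\Big(\frac{2G}{\eta s^2}\Big)^{1+1/j}.$$
This function is increasing and superadditive on $[0,\infty)$, and $\omega(\beta_jG)=2\omega(G)$. We claim that $\|y-y'\|\le\omega(F(y')-F(y))$ whenever $y$ descends from $y'$ within the part of the run under consideration.

By superadditivity, it suffices to check this for a point and its parent. We do so in the order in which points are created. For a cycle of length $s'\ge s$, (3) gives
$$\omega(F(y')-F(y))\ge s(s'/s)^2\ge s'.$$
For an adopted trial point, put $G=F(y_i)-F(y_t)$. Nonexpansiveness of the projection, the induction hypothesis and (2) give
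$$\|z-y_t\|\le2\|y_t-y_i\|\le2\omega(G)=\omega(\beta_jG)\le\omega(F(y_t)-F(z)).$$
This proves the claim.

For large $j$, every decrease $G$ within the stage is at most $\eta/2$. Also $s^{-2/j}\le4$. Thus $\omega(G)\le8G/(\eta s)$. ∎

*Proof of Lemma 3.* The first statement follows from (3), (4) and $s(x_{k_j})\le2\epsilon_j$.

For the second, apply Lemma 2 to stage $j$ with $s=\epsilon_j$, and add the last cycle. All current points of the stage, including $x_{k_{j+1}}$, lie within
$$\frac{8\Delta_{k_j}}{\eta\epsilon_j}+\epsilon_j\le C\epsilon_j^{q'-1}$$
of $x_{k_j}$. These bounds form a geometric series, which gives convergence and the distance estimate. The limit is stationary because $S_F(x_k)\to0$ and $N_Q$ has a closed graph. ∎

*Proof of Lemma 4.*

**Step 1: faces.** For large $k$, every inequality active at $x_k$ is active at $x_*$. So $x_k-x_*\in E:=E(x_k)$. Since $N_Q(x_k)\subseteq E^\perp$,
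$$\|P_E\nabla h(x_k)\|\le S_F(x_k)\le Cs(x_k).\tag{12}$$
There are finitely many possible subspaces $E$, so $P_E\nabla h(x_*)=0$ for large $k$. The smallest face containing $x_k$ then contains $x_*$ and lies in $Q_*$. Thus $E\in\mathcal E$.

**Step 2: a reduced function.** Fix $E\in\mathcal E$. We define a subspace $K\subseteq E$ and a function $\chi$ near $0\in K$, and we write $u(x)=P_K(x-x_*)$.

In case (a), take $K=E$ and $\chi(u)=h(x_*+u)$.

In case (b), take $K=\ker A_E$, and let $K'$ be its orthogonal complement in $E$. The operator $A_E$ is invertible on $K'$. The implicit function theorem gives a $C^3$ map $v$ from a neighbourhood of $0\in K$ to $K'$ with
$$v(0)=0,\qquad P_{K'}\nabla h(x_*+u+v(u))=0.$$
Put $\chi(u)=h(x_*+u+v(u))$. Then $\nabla\chi(u)=P_K\nabla h(x_*+u+v(u))$. Hence $\chi\in C^4$, $\nabla\chi(0)=0$ and $\nabla^2\chi(0)=0$. Since $x_*+E$ lies in the affine hull of $Q_*$, the point $0$ is a local minimizer of $\chi$. This forces $\nabla^3\chi(0)=0$, so
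$$\|\nabla^3\chi(u)\|\le C\|u\|.\tag{13}$$

For $x\in x_*+E$ near $x_*$, put $e(x)=P_{K'}(x-x_*)-v(u(x))$. Expand around $x-e(x)$, where $P_{K'}\nabla h$ vanishes, and use the invertibility of $A_E$ on $K'$. This gives
$$|h(x)-\chi(u(x))|\le C\|e(x)\|^2,\qquad\|e(x)\|+\|\nabla\chi(u(x))\|\le C\|P_E\nabla h(x)\|.\tag{14}$$
In case (a), (14) holds with $e\equiv0$.

**Step 3: proof of (6).** In case (b), (13) gives $\chi(u)-\chi(0)\le C\|u\|^4$, and (6) follows from (12) and (14).

In case (a), put $u=x_k-x_*$. Then
$$\Delta_k\le\tfrac12\langle A_Eu,u\rangle+C\|u\|^{2+\nu}\le C\|A_Eu\|^2+C\|u\|^{2+\nu}.$$
By (12), $\|A_Eu\|\le Cs(x_k)+C\|u\|^{1+\nu}$, and (6) follows.

**Step 4: the numbers $\mu_a$.** Let $\bar x$ be the input of the outer call. By Lemmas 2 and 3, its cycle outputs lie within $R$ of $\bar x$, and
$$R+\|\bar x-x_*\|\le C\epsilon_j^{q-1}.$$
For each $E\in\mathcal E$, put $B_E=\nabla^2\chi(u(\bar x))$. Hölder continuity in case (a), or (13) in case (b), gives
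$$\|\nabla^2\chi(u)-B_E\|\le C\rho\quad\text{whenever }\|u-u(\bar x)\|\le5R.\tag{15}$$

Fix $\mu_0\in(0,1]$ so that every nonzero eigenvalue of every $A_E$ has modulus at least $2\mu_0$. For large $j$ we have $\rho<\mu_0$. By continuity of eigenvalues, the operators $B_E$ together have at most $\kappa$ eigenvalues in $(\rho,\mu_0)$. List these as $\mu_1\ge\mu_2\ge\cdots$, and continue the list with $\rho,\rho,\dots$.

Every eigenvalue $\zeta$ of $B_E$ is then at most $\mu_a$ or at least $\mu_{a-1}$. In either case $\zeta\le\mu_a+\zeta^2/\mu_{a-1}$. Therefore
$$\langle B_Ed,d\rangle\le\mu_a\|d\|^2+\frac{\|B_Ed\|^2}{\mu_{a-1}}\qquad(d\in K).\tag{16}$$

**Step 5: proof of (7).** Let $E=E(y)=E(y')$, and put
$$\tilde z=3y-2y',\qquad d=u(y)-u(y'),\qquad\Sigma=s(y)^2+s(y')^2.$$
The segment from $y'$ to $\tilde z$ lies in $x_*+E$ and within $5R$ of $\bar x$.

In case (b), $v\in C^2$ gives $e(\tilde z)=3e(y)-2e(y')+O(\|y-y'\|^2)$. Also $\|y-y'\|^2\le4R^2\le C\rho$. By (12) and (14), replacing $h$ by $\chi\circ u$ on the left of (7) changes it by at most $C(\Sigma+\rho\|y-y'\|^2)$. In case (a) it changes nothing.

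For a $C^2$ function $\varphi$ on $[-1,2]$, we have $\varphi(2)-3\varphi(0)+2\varphi(-1)=3\varphi''(\xi)$ for some $\xi\in[-1,2]$. Apply this to $\varphi(t)=\chi(u(y)+td)$ and use (15). The left side of (7) is then at most
$$3\langle B_Ed,d\rangle+C\big(\Sigma+\rho\|y-y'\|^2\big).$$
Moreover, (12), (14) and (15) give
$$\|B_Ed\|\le\|\nabla\chi(u(y))-\nabla\chi(u(y'))\|+C\rho\|d\|\le C\big(\sqrt\Sigma+\rho\|d\|\big).$$
Insert this in (16). Since $\|d\|\le\|y-y'\|$ and $\rho\le\mu_a\le\mu_{a-1}\le1$, we obtain (7). ∎

*Proof of Lemma 5.* Fix the outer call, write $\epsilon=\epsilon_j$, and take $\bar\delta,\rho,\mu_a,C_1$ from Lemma 4. All cycles of the call are longer than $\epsilon$. For large $j$ we also have $\bar\delta\le1$. Put
$$C_2=\max\Big\{\frac2{\eta\mu_0},\ \frac{256\,C_1}{\eta^2}\Big\}.$$

We prove the following statement by induction on $a=0,\dots,\ell_*$. *Every call of depth $a$ within the outer call, with decrease $\delta$ and shortest cycle length $s$, satisfies*
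$$s^2\le C_2\,j\,\mu_a\,\delta.\tag{17}$$

For $a=0$ this follows from (3). Let $a\ge1$, and suppose that a call of depth $a$ violates (17). Let $\delta_t$ and $y_t$ be the decrease and the marked point of its $t$th subcall. By (3) and the induction hypothesis,
$$\frac{\eta\epsilon^2}2\le\delta_t\le1,\qquad s(y_t)^2\le C_2\,j\,\mu_{a-1}\delta_t.\tag{18}$$

**Step 1: classes.** Put two indices $t$ in the same class if both of the following hold:

- Their values $\delta_t$ lie in the same dyadic interval.
- For every weak inequality, their slacks $\pi_r(y_t)$ lie in the same member of the partition
$$\{0\},\qquad(0,\epsilon^2],\qquad\big(\epsilon^2(3/2)^l,\ \epsilon^2(3/2)^{l+1}\big],\quad l=0,1,\dots.$$

The slacks are bounded and $\epsilon=2^{-j}$, so there are at most $Cj^{w+1}$ classes.

**Step 2: a trial within a class.** Let $i<t$ belong to one class. Both points lie in $Q_*$ near $x_*$ and have the same active weak inequalities. Hence $E(y_i)=E(y_t)$.

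Put $\tilde z=3y_t-2y_i$. Inequalities inactive at $x_*$ hold at $\tilde z$, because $\tilde z$ is close to $x_*$. Those vanishing on $Q_*$ hold at $\tilde z$ with equality. For the weak ones, the choice of classes gives
$$\pi_r(\tilde z)=3\pi_r(y_t)-2\pi_r(y_i)\ge-2\epsilon^2.$$
Hoffman's bound [19] states that $\operatorname{dist}(x,Q)\le C\max_r(-\pi_r(x))_+$ for all $x$. Since $h$ is Lipschitz near $x_*$, the trial point $z=\operatorname{proj}_Q(\tilde z)$ satisfies
$$F(z)\le h(\tilde z)+C\epsilon^2\le h(\tilde z)+C\delta_i.$$

Let $G=F(y_i)-F(y_t)$, so that $0\le G\le\delta$. Lemma 2 and the failure of (17) give
$$C_1\mu_a\|y_t-y_i\|^2\le\frac{64\,C_1\mu_a\delta}{\eta^2s^2}\,G\le\frac G{4j}.$$
Combining this with (7), (18) and $\delta_t\le2\delta_i$, we find a constant $C_3$ such that
$$F(z)\le F(y_t)-2G+\frac G{4j}+C_3\,j\,\delta_i.$$
Since $1-2^{-\theta}\ge\theta/2$ on $[0,1]$, we have $2-\beta_j\ge1/(j+1)\ge1/(2j)$. Consequently,
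$$G\ge4C_3j^2\delta_i\quad\Longrightarrow\quad z\text{ satisfies (2)}.\tag{19}$$

**Step 3: every class is small.** Let $i=t_1<t_2<\cdots$ enumerate a class, and put $G_l=F(y_i)-F(y_{t_l})$. The subcalls $t_2,\dots,t_{l-1}$ take place between these two marked points. Therefore $G_l\ge(l-2)\delta_i/2$.

Once $l\ge8C_3j^2+3$, (19) applies to the pair $(i,t_l)$. The trial point $z$ is then adopted, unless the current point is already at least as good. Either way, all later iterates have value at most $F(z)$. Hence
$$G_{l+1}\ge(1+\beta_j)G_l\ge2G_l.$$
For these $l$ we have $\eta4^{-j}/4\le G_l\le1$, so only $O(j)$ doublings can occur. Each class thus has at most $Cj^2$ members.

It follows that $T\le Cj^{w+3}$. For large $j$ this contradicts $T=j^{\ell_*}\ge j^{w+4}$, and (17) is proved.

**Step 4: conclusion.** Apply (17) to the outer call itself. Since $\ell_*>\kappa$, we have $\mu_{\ell_*}=\rho$, and so $\epsilon^2\le C_2j\rho\bar\delta$. Substituting the definition of $\rho$ gives
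$$\bar\delta^{1+\nu}\ge\frac{c\,\epsilon^{2+\nu}}j\quad\text{in case (a)},\qquad\bar\delta^2\ge\frac{c\,\epsilon^{4-q}}j\quad\text{in case (b)}.$$
In both cases $\bar\delta\ge cj^{-1}\epsilon^{q+\gamma}$. ∎
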